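\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\code}{\mathit{code}_F}
\newcommand{\cipher}{\mathit{cipher}_{c\&r}}

\title{A short proof of entropic security for messages generated by Markov chains with unknown statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2022, Ryabko described an entropically secure cipher for messages generated by a Markov chain with known memory and unknown statistics. Its key length is logarithmic in the message length. The security proof rests on the theorem of Russell--Wang and Dodis--Smith and on redundancy estimates for universal codes.

In this note we give a proof that needs neither. It consists of one count and one variance calculation. For messages of $n\ge2$ letters, an alphabet of size $q$ and memory $m$, we show that the cipher, with finite-field multiplication as its last step, has leakage at most $\epsilon$ when the key has at least $q^m(q-1)\log n+2\log(1/\epsilon)+3$ bits. This is two bits fewer than originally stated. The same calculation gives indistinguishability. The condition $n\ge2$ cannot be dropped, either here or in the original statement.
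\end{abstract}

\section{Introduction}

Shannon \cite{sh} showed that perfect secrecy requires a key at least as long as the entropy of the message. Russell and Wang \cite{rw} found that a much shorter key is enough if the message is hard to guess and a small leakage is tolerated. Dodis and Smith \cite{ds} extended their notion, entropic security, from predicates of the message to arbitrary functions.

The setting is as follows. Alice and Bob share a uniformly random $k$-bit key $K$, which they use once. Alice has a message $M\in\Lambda^n$, independent of $K$, and sends a ciphertext $E(M,K)$, which may also depend on her private random bits. Bob must recover $M$ without error. Eve sees the ciphertext and has unlimited computing power.

\begin{definition}[\cite{rw,ds}]
A cipher $E$ is $\epsilon$-entropically secure for a given distribution of $M$ if for each adversary $A$ there is an adversary $\hat A$, receiving no input, such that
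\[
\bigl|\Pr\{A(E(M,K))=f(M)\}-\Pr\{\hat A(\,)=f(M)\}\bigr|\le\epsilon
\]
for all functions $f:\Lambda^n\to\{0,1\}^*$.
\end{definition}

A second measure of security uses the statistical distance $SD(Y,G)=\frac12\sum_y|\Pr\{Y=y\}-\Pr\{G=y\}|$.

\begin{definition}[\cite{ds,ry3}]
A cipher $E$ is $\epsilon$-indistinguishable for a family of distributions if there is one random variable $G$ such that $SD(E(M,K),G)\le\epsilon$ whenever the distribution of $M$ is in the family.
\end{definition}

Throughout, $\log=\log_2$, $0<\epsilon\le1$, and
\[
q=|\Lambda|\ge2,\qquad m\ge0,\qquad d=q^m(q-1).
\]
A \emph{Markov source of memory $m$} is a distribution on $\Lambda^n$ of the form
\begin{equation}\label{markov}
\mu(x_1\dots x_n)=\pi(x_1\dots x_m)\prod_{j=m+1}^n p(x_j\mid x_{j-m}\dots x_{j-1}),
\end{equation}
where the initial distribution $\pi$ and the transition probabilities $p$ are arbitrary. For $n\le m$ we allow every distribution on $\Lambda^n$. Stationary ergodic chains of memory $m$ are a special case.

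Ryabko \cite{ry1} proposed to compress the message with the Fitingof code \cite{fi}, pad it with random bits, and apply a cipher of Dodis and Smith. His main theorem states that the result is $\epsilon$-entropically secure for all stationary ergodic chains of memory $m$, with a key of $d\log n+2\log(1/\epsilon)+5$ bits.

We give a self-contained proof of this theorem for every $n\ge2$. For $n=1$ the statement is false over large alphabets (see the Appendix). With the finite-field cipher from the appendix of \cite{ry1}, the constant $5$ becomes $3$. The other choices of the last step allowed in \cite{ry1} are covered with the original constant.

The proof in \cite{ry1}, like those in the later papers \cite{ry2,ry3}, takes the Dodis--Smith theorem as given. For the finite-field cipher, that theorem is obtained by bounding a collision probability, deducing indistinguishability, and applying an equivalence theorem that passes through predicates \cite{ds}; see also \cite{ts}. Li and El Gamal \cite{le} found a shorter route to entropic security. They bound the maximal correlation of a cipher by a spectral argument and reach general functions by introducing random signs.

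Our Lemma~\ref{var} replaces these chains of reductions by one observation: the variances attached to the possible values of $f(M)$ have a small \emph{sum}, so it does not matter which value Eve names. The closest earlier result is \cite[Proposition~2]{le}, which has the same form and the same adversary $\hat A$. The use of pairwise independence comes from the leftover hash lemma \cite{ill}. What we contribute here is the direct proof, not the inequality.

The other ingredient is the number of Markov types. Its order of growth, $n^d$, is known \cite{jks,ksz}, and the balance equations that we use are classical \cite{wh}. The stated key length, however, needs an explicit constant valid for all $q$ and $m$, and none is derived in \cite{ry1}. Lemma~\ref{types} obtains one by numbering the states along a de Bruijn cycle.

\section{Preliminaries}

\subsection{Universal coding}

The \emph{type} of $x\in\Lambda^n$ consists of its first $\min(m,n)$ letters and the numbers of occurrences in $x$ of all words of length $m+1$. By (\ref{markov}), words of one type are equiprobable under every Markov source of memory $m$. Let $T$ be the number of types.

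\begin{lemma}\label{types}
If $n\ge2$, then $T\le\frac32\,n^d$.
\end{lemma}

\begin{proof}
If $n\le m$, then $T=q^n\le d\le n^d$. So let $n>m$.

Consider the de Bruijn graph. Its vertices are the words of length $m$, and each word of length $m+1$ is an edge from its first $m$ letters to its last $m$ letters. A message is a walk of $n-m$ steps, and its type is the starting vertex together with the number of uses of each edge. Fix a cycle through all the vertices (its existence is recalled in the Appendix), and number them modulo $q^m$ along it. The other $q^{m+1}-q^m=d$ edges will be called \emph{chords}.

The starting vertex and the chord counts determine the type. Indeed, they give the total number of steps along the cycle, and each such step adds $1$ to the vertex number. Each chord also adds a known amount, so the final vertex is determined. Now let $c_s$ be the number of uses of the cycle edge from $s$ to $s+1$. Arrivals at $s$ balance departures from $s$, apart from the two known ends of the walk, so every difference $c_{s-1}-c_s$ is determined. Together with the known sum $\sum_s c_s$, this gives every $c_s$.

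The $d$ chord counts have sum at most $n-m$, hence
\[
T\le q^m\binom{n-m+d}{d}.
\]
Since $n-1+j\le n(j+1)/2$ for $n\ge2$ and $j\ge1$,
\[
\binom{n-1+d}{d}=\prod_{j=1}^d\frac{n-1+j}{j}\le(d+1)\,2^{-d}n^d .
\]
For $m\ge1$ we use $q^m\le d$ and get $T/n^d\le d(d+1)2^{-d}$. For $m=0$ we use $\binom{n+d}{d}=(1+\frac dn)\binom{n-1+d}{d}$ and get $T/n^d\le(d+1)(d+2)2^{-(d+1)}$. Both bounds are at most $3/2$, the largest value of $j(j+1)2^{-j}$ on the positive integers.
\end{proof}

Let $S(x)$ be the set of words with the same type as $x$. The Fitingof codeword $\code(x)$ is the index of the type, written in $\lceil\log T\rceil$ bits, followed by the lexicographic index of $x$ in $S(x)$, written in $\lceil\log|S(x)|\rceil$ bits. The first part determines the length of the second, so no codeword is a prefix of another. As $\mu(x)\le1/|S(x)|$, for $n\ge2$ we have
\begin{equation}\label{length}
\mu(x)\,2^{|\code(x)|}\le4T\le6n^d .
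\end{equation}

\subsection{Entropically secure ciphers}

Identify $\{0,1\}^L$ with the field $\mathbb F=GF(2^L)$, and the $k$-bit keys, $k\le L$, with distinct elements of $\mathbb F$. The finite-field cipher of \cite{ds} encrypts $X\in\mathbb F$ as
\[
C=(I,\;X+IK),
\]
where $I$ is uniform on $\mathbb F$. Bob decrypts by subtracting $IK$. Below, $U$ is uniform on $\mathbb F^2$ and independent of everything else.

\begin{lemma}\label{var}
Let $Z$ be a random variable with finitely many values, and let $(X,Z)$, $I$ and $K$ be independent. Suppose that $\Pr\{X=x\}\le B2^{-L}$ for all $x$. Then, for every adversary $A$,
\[
\bigl|\Pr\{A(C)=Z\}-\Pr\{A(U)=Z\}\bigr|\le\sqrt{B2^{-k}} .
\]
Moreover, $SD(C,U)\le\frac12\sqrt{B2^{-k}}$.
\end{lemma}

\begin{proof}
Put $p_z=\Pr\{Z=z\}$ and $g_z(x)=2^L\Pr\{X=x,\,Z=z\}$. At a uniform point of $\mathbb F$, the function $g_z$ has mean $p_z$. Since $0\le g_z\le B$, its variance is at most $Bp_z$. Average over all keys $\kappa$:
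\[
W_z(i,y)=2^{-k}\sum_\kappa g_z(y-i\kappa)=2^{2L}\Pr\{C=(i,y),\,Z=z\}.
\]
For $\kappa\ne\kappa'$, the map $(i,y)\mapsto(y-i\kappa,\,y-i\kappa')$ is a bijection of $\mathbb F^2$. So $W_z(U)$ is an average of $2^k$ pairwise independent terms; it has mean $p_z$ and variance at most $2^{-k}Bp_z$. Summing over $z$,
\begin{equation}\label{sum}
\E\sum_z\bigl(W_z(U)-p_z\bigr)^2\le B2^{-k}.
\end{equation}

By fixing its random bits, we may take $A$ deterministic. Then
\[
\Pr\{A(C)=Z\}-\Pr\{A(U)=Z\}=\E\bigl[W_{A(U)}(U)-p_{A(U)}\bigr].
\]
The square of the quantity in brackets is one of the terms of the sum in (\ref{sum}). The Cauchy--Schwarz inequality gives the first claim.

For the second, take $Z\equiv0$. Then $2\,SD(C,U)=\E|W_0(U)-1|$, and (\ref{sum}) applies in the same way.
\end{proof}

\section{The cipher}

\subsection{Randomised prefix-free codes}

Let $L$ be at least the length of the longest codeword. Following \cite{ry1}, extend $\code(M)$ to $L$ bits by appending independent uniform bits, and call the result $X$. A word $y\in\{0,1\}^L$ begins with at most one codeword. If it begins with $\code(x)$, then (\ref{length}) gives
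\begin{equation}\label{flat}
\Pr\{X=y\}=\mu(x)\,2^{|\code(x)|-L}\le6n^d\,2^{-L}.
\end{equation}
Otherwise $\Pr\{X=y\}=0$.

\subsection{Description of the cipher}

The cipher $\cipher$ of \cite{ry1}, with the finite-field cipher as its last step, works as follows.

\medskip
\noindent\textbf{Parameters:} $\Lambda$, $m$, $n$ and the key length $k$. Let $L$ be the larger of $k$ and the length of the longest codeword, so that the keys fit in the field.

\noindent\textbf{Input:} a message $M\in\Lambda^n$ and a key $K$.

\noindent\textbf{Step 1:} compute $\code(M)$.

\noindent\textbf{Step 2:} pad it with random bits to obtain $X\in\{0,1\}^L$.

\noindent\textbf{Step 3:} choose $I$ uniformly in $GF(2^L)$ and compute $X+IK$.

\noindent\textbf{Output:} $\cipher(M,K)=(I,\,X+IK)$.

\medskip
Bob subtracts $IK$ and decodes the unique codeword with which $X$ begins. Neither party needs to know $\mu$.

\begin{theorem}\label{main}
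Let $n\ge2$, and let the key length be any integer
\[
k\ge|\Lambda|^m(|\Lambda|-1)\log n+2\log(1/\epsilon)+3 .
\]
Then $\cipher$ is $\epsilon$-entropically secure for every Markov source of memory $m$ over $\Lambda$. One may take $\hat A(\,)=A(U)$, which depends on neither $f$ nor the source.
\end{theorem}

\begin{proof}
By (\ref{flat}), Lemma~\ref{var} applies with $Z=f(M)$ and $B=6n^d$. The leakage is at most $\sqrt{6n^d2^{-k}}\le\sqrt{6\epsilon^2/8}<\epsilon$.
\end{proof}

\begin{theorem}\label{ind}
Under the assumptions of Theorem~\ref{main}, $\cipher$ is $(\epsilon/2)$-indistinguishable for the family of all Markov sources of memory $m$ over $\Lambda$.
\end{theorem}

\begin{proof}
Take $G=U$ and use the second claim of Lemma~\ref{var} with the same $B$.
\end{proof}

These statements contain Theorems 1 and 2 of \cite{ry1} for this cipher and $n\ge2$; the second of those has $4\epsilon$ in place of $\epsilon/2$.

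In \cite{ry1}, Step 3 may also be any other cipher that, with a key of $\Delta+2\log(1/\epsilon)+2$ bits, is $\epsilon$-entropically secure for all inputs satisfying $\max_y\Pr\{X=y\}\le2^{\Delta-L}$. By (\ref{flat}), this condition holds with $\Delta=d\log n+3$, and $f(M)$ is a function of $X$. So for $n\ge2$ each such choice is $\epsilon$-entropically secure with the original key length $d\log n+2\log(1/\epsilon)+5$.

Finally, for fixed $q$ and $m$ the cipher runs in time polynomial in $n$ and $k$. For $n>m$, tabulate the number of walks from each vertex with each vector of edge counts of sum at most $n-m$, by recursion on the first step. The table has at most $q^m(n+1)^{q^{m+1}}$ entries, each at most $q^n$. It lists the types and their sizes. The index of $x$ in $S(x)$ is a sum of at most $qn$ entries, and $x$ is recovered from its index letter by letter, as in \cite{co}. Also $L=O(n+k)$, and $GF(2^L)$ can be constructed in time polynomial in $L$ \cite{shoup}.

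\section{Appendix}

\subsection{The de Bruijn cycle}

We recall the classical argument \cite{db} that the de Bruijn graph of order $m$ has a cycle through all its vertices. For $m=0$, take a loop at the only vertex. For $m\ge1$, the graph of order $m-1$ is strongly connected and has all in-degrees and out-degrees equal to $q$, so it has an Euler circuit. The circuit lists each word of length $m$ once, and cyclically consecutive words overlap in $m-1$ letters. This is the required cycle.

\subsection{Messages of one letter}

Let $n=1$ and $m=0$, so that every distribution on $\Lambda$ is allowed. Take any cipher with a $k$-bit key, and fix a letter $a$. As the key varies, a ciphertext decrypts to at most $2^k$ letters. Hence there is a letter $b\ne a$ such that, with probability at least $1-2^k/(q-1)$, no key decrypts a random encryption of $a$ to $b$.

Let $M$ be uniform on $\{a,b\}$. Eve answers $b$ if some key decrypts the ciphertext to $b$, and answers $a$ otherwise. She is right with probability at least $1-2^{k-1}/(q-1)$, against at most $1/2$ without the ciphertext. So $\epsilon$-entropic security forces $2^k\ge(1-2\epsilon)(q-1)$. For $\epsilon<1/2$ and large $q$, this rules out the key length $2\log(1/\epsilon)+5$ that the formula of \cite{ry1} gives at $n=1$.

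\end{document}
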